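\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\G{\mathcal{G}}
\def\OPT{\mathrm{OPT}}

\begin{document}

\title{\bf Robust Integer Programming with Block-Structured Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the parameterized complexity of robust integer programming when the costs, like the decisions, are the integer solutions of a block-structured system. The problem is fixed-parameter tractable if the player who moves first has a 4-block program and the player who moves second has an $n$-fold or two-stage program. It is W[1]-hard if the second player has a 4-block program, even when the first has only a box. We give applications to flows, tables and inverse optimization.
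\end{abstract}

\section{Introduction}

Robust optimization seeks a decision $x\in X$ that performs well against every cost $c$ in an uncertainty set $C$; see \cite{KY} for background. Onn \cite{Onn14} studied the problems
\[
\min_{x\in X}\max_{c\in C}cx\qquad\mbox{and}\qquad\max_{c\in C}\min_{x\in X}cx
\]
when $C$ is a list or an integer box and $X$ has the form
\begin{equation}\label{Set}
\{x\in\Z^N:\ Ax=b,\ l\le x\le u\},\qquad l,u\in\Z^N,
\end{equation}
with the Graver basis of $A$ known. For a box, he proved the first problem polynomial and the second NP-hard. He viewed them as the two orders of play in a game. In that game only one player has an integer program. We ask what happens when {\em both} do. This is the situation, for instance, when all that is known about an integer table of costs is its line-sums, or when an adversary raises costs in whole units under several overlapping budgets.

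We answer the question for the standard block-structured matrices. Split the coordinates into {\em bricks}, $x=(x^0,x^1,\dots,x^n)$, of size at most $k$, and call the variables of brick $0$ {\em global}. An integer matrix with entries in $[-k,k]$ is {\em 4-block of order $k$} if it consists of at most $k$ arbitrary {\em linking} rows and, for each $i=0,\dots,n$, at most $k$ rows {\em local to $i$}, which vanish outside bricks $0$ and $i$. It is {\em two-stage} if it has no linking rows. It is {\em $n$-fold} if the rows local to $i$ vanish outside brick $i$. The blocks may differ from brick to brick. We use the same names for the corresponding sets \eqref{Set}; thus a box is both two-stage and $n$-fold.

We assume that $X$ and $C$ are nonempty, have order $k$ with respect to the same bricks, and are encoded in binary. A problem is {\em fixed-parameter tractable} (FPT) if it can be solved in time $f(k)$ times a fixed polynomial in the input length, with $f$ computable. Since
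\[
\max_{c\in C}\min_{x\in X}cx=-\min_{c\in -C}\max_{x\in X}cx,
\]
it matters only whose set is chosen from first and whose second. Our main result shows that tractability is decided by the second player alone.

\begin{theorem}\label{Main}
With parameter $k$, finding an optimal first move has the following complexity.
\begin{center}
\begin{tabular}{|l|ccc|}
\hline
 & \multicolumn{3}{c|}{second player}\\
first player & two-stage & $n$-fold & 4-block\\
\hline
box & FPT & FPT & W[1]-hard\\
4-block & FPT & FPT & W[1]-hard\\
\hline
\end{tabular}
\end{center}
\end{theorem}

The first row is the NP-hard box variant of \cite{Onn14}. It thus becomes tractable for the $n$-fold matrices that occur in the applications of that paper. The bound on the entries is needed, because the matrix in Onn's reduction is two-stage except for large entries in a single global column.

The strongest related results we know concern one player. Integer programming over a 4-block set was recently proved to be FPT by Kouteck\'y, Lassota and Ligthart \cite{KLL} and by Jansen, Ohnesorge and Wambsganz \cite{JOW}. The former allow separable convex objectives, which by the argument of \cite{Onn14} covers a second player with a box. We use their theorem, and it is itself a special case of the game between two $n$-fold sets. To see this, suppose we wish to minimize $wx$ over a 4-block set. Give each brick a private copy of the global variables, which yields an $n$-fold set $X$. Let $C$ agree with $w$ on the other variables, and let the costs of the copies range over a large box subject to having sum $w^0$. Then equal copies are charged correctly and unequal copies are heavily penalized. The algorithms we know for general two-level integer programs restrict the number of variables or constraints; see \cite{KQR,SC}.

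The usual way to solve a robust problem is to dualize the inner linear program \cite{BS03}. This needs a linear description of the convex hull of the second player's set, which we do not have. We use the following duality theorem instead.

\begin{theorem}\label{Dual}
There is a computable positive integer $M=M(k)$ with the following property. Let $A$ be $n$-fold or two-stage of order $k$, let $x\in\Z^N$, and let $c^*$ maximize $xc$ over $\{c\in\Z_+^N:Ac=b\}$. Then there is a vector $\mu$, with $M\mu$ integral, such that
\begin{equation}\label{Cert}
xc+\mu(b-Ac)\ \le\ xc^*\qquad\mbox{for all }c\in\Z_+^N\mbox{ with }Ac\equiv b \pmod M.
\end{equation}
\end{theorem}

Combining multipliers with Gomory's group relaxation is an old idea; see Bell and Shapiro \cite{BS77}. The point here is that all rows are relaxed, while neither the modulus nor the denominators depend on $n$. Concavity of the optimal value on residue classes of $b$ was proved by Eisenbrand and Rothvoss \cite{ER} and by Ligthart \cite{Lig}, with a modulus depending on the size of $A$. For block-structured $A$, a modulus independent of $n$ was obtained along lines in \cite{Lig} and on subspaces of bounded dimension in \cite{KLL}. Theorem \ref{Dual} builds on these results and, for linear objectives, removes the restriction on the dimension.

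If the second player is two-stage, Theorem \ref{Dual} turns the game into one 4-block program. If the second player is $n$-fold, a congruence across all bricks remains inside the maximum, and most of our work goes into handling it. We leave open whether the last column of the table is polynomial for each fixed $k$.

Section 2 contains the proofs and Section 3 the applications.

\section{Proofs}

We call a quantity {\em bounded} if it is at most a computable function of $k$. Write $y\sqsubseteq z$ if $y_jz_j\ge0$ and $|y_j|\le|z_j|$ for all $j$. The {\em Graver basis} $\G(A)$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in the kernel of $A$. We use the following known facts.

\begin{itemize}
\item[(F1)] Each integer $z$ with $Az=0$ is a {\em conformal} sum of elements of $\G(A)$, that is, all summands are $\sqsubseteq z$. Hence a feasible point of a linear integer program is optimal if no step in $\G(A)$ is feasible and improving \cite{Onn10}.
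\item[(F2)] Let $g\in\G(A)$. If $A$ has bounded entries and a bounded number of rows, or is $n$-fold of bounded order, then $\|g\|_1$ is bounded \cite{EHK}. If $A$ is two-stage of bounded order, then $\|g\|_\infty$ is bounded \cite{Kle}. If $A$ is 4-block of bounded order, then $\|g\|_\infty\le(n+2)^a$ with $a$ bounded \cite{HKW,OPW}.
\item[(F3)] There is a computable even $M_0=M_0(k)$ such that, if $A$ is $n$-fold of order $k$, every integer $z$ with $Az\equiv0\pmod{M_0}$ is a sum of two integer vectors $z',z''\sqsubseteq z$ with $Az'=Az''$ \cite[Observation 5 and Corollary 12]{Lig}.
\item[(F4)] If $\varphi:\Z^r\to\R$ satisfies $\varphi(p-e)+\varphi(p+e)\le2\varphi(p)$ for all $p,e$, and $d\ge2r$ is an integer, then $p\mapsto\varphi(dp)$ extends to a concave function on $\R^r$ \cite[Lemma 1]{KLL}.
\item[(F5)] Linear integer programming with a 4-block matrix of order $k$, and finite or infinite variable bounds, is FPT \cite[Theorem 2 and Corollary 8]{KLL}.
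\end{itemize}

A {\em 4-block system} will always have integer variables and bounded order. It may contain inequalities, and congruences with bounded modulus. Each of these becomes an equation on adding one variable, which we place in brick $i$ if the row is local to $i$ and in brick $0$ if it is linking.

\subsection*{Duality}

We first relax only the linking rows. Apart from the control of denominators, this is a reformulation of the periodic convexity of \cite{Lig,KLL}.

\begin{lemma}\label{Link}
Let $A$ be $n$-fold of order $k$, and let $x,c^*$ be as in Theorem \ref{Dual}. Write the linking equations as $A'c=b'$ and the local ones as $A''c=b''$. There are a computable $M_1=M_1(k)$ and a vector $\lambda$, with $M_1\lambda$ integral, such that $xc+\lambda(b'-A'c)\le xc^*$ for all $c\in\Z_+^N$ with $A''c=b''$ and $A'c\equiv b'\pmod{M_1}$.
\end{lemma}

\begin{proof}
Let $r\le k$ be the number of linking rows. For each of them add to brick $0$ two nonnegative variables that occur only in that row, with coefficients $1$ and $-1$. Give them a negative integer objective coefficient. By (F1), if its absolute value is large enough then $c^*$ remains optimal. It suffices to treat the enlarged program, which has order $3k$. With $M_0=M_0(3k)$, put
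\[
\varphi(p):=\max\{xc:\ c\ge0\mbox{ integral},\ A'c=b'+M_0p,\ A''c=b''\},\qquad p\in\Z^r.
\]
Each of these programs is feasible. Its value is finite, since an improving ray would also improve $c^*$. If $c^\pm$ is optimal for $p\pm e$, write $c^+-c^-=z'+z''$ as in (F3). Then $c^-+z'$ and $c^-+z''$ are feasible for $p$, so $\varphi(p-e)+\varphi(p+e)\le2\varphi(p)$. By (F4) there is $\nu\in\R^r$ with
\begin{equation}\label{Super}
\varphi(2kp)-\varphi(0)\ \le\ \nu p
\end{equation}
for all $p\in\Z^r$.

Put $M':=2kM_0$. The system $A'c-M'p=b'$, $A''c=b''$ in the variables $(c,p)$ is $n$-fold of bounded order, so its Graver elements have entries of absolute value at most some bounded $T$. The inequalities \eqref{Super} with $\|p\|_\infty\le T$ form a feasible system in $\nu$ with bounded coefficients and integer constants. By Cramer's rule it has a solution $\nu$ with $D\nu$ integral, where $D$ is a positive integer computable from $k$. For this $\nu$, no feasible Graver step improves $(c^*,0)$ under the objective $xc-\nu p$, so that point is optimal. Take $\lambda:=\nu/M'$ and $M_1:=DM'$.
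\end{proof}

Call $\mu$ an {\em $M$-certificate} if $M\mu$ is integral and \eqref{Cert} holds. Regarding all rows as linking, we see from Lemma \ref{Link} that all programs whose matrices have size and entries below a given bound have $M$-certificates for a common computable $M$.

\begin{proof}[Proof of Theorem \ref{Dual}]
An $M$-certificate is also a certificate for every multiple of $M$, so we may treat the two classes separately.

\medskip\noindent
{\em The $n$-fold case.}
Take $\lambda,M_1$ from Lemma \ref{Link} and put $\xi:=M_1(x-\lambda A')$. Let $A'_i$ be the part of $A'$ in brick $i$, and let $A''_ic^i=b''_i$ be the equations local to $i$. For $\gamma\in\{0,\dots,M_1-1\}^r$ put
\[
\omega_i(\gamma):=\sup\{\xi^ic^i:\ c^i\ge0\mbox{ integral},\ A''_ic^i=b''_i,\ A'_ic^i\equiv\gamma \!\!\pmod{M_1}\}.
\]
This is never $+\infty$, for otherwise adding $M_1$ times an improving integer ray to $c^*$ would contradict the lemma. The lemma also gives
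\begin{equation}\label{Omega}
\sum_i\omega_i(\gamma_i)\le\xi c^*\qquad\mbox{whenever}\quad\sum_i\gamma_i\equiv b'\pmod{M_1}.
\end{equation}
Replace each value $-\infty$ by an integer so negative that \eqref{Omega} still holds.

For each $i$, maximize $\xi^ic^i-\sum_\gamma\omega_i(\gamma)e_\gamma$ in nonnegative integer variables $c^i,e,p^+,p^-$ subject to
\[
A''_ic^i=b''_i,\qquad\sum_\gamma e_\gamma=1,\qquad A'_ic^i-\sum_\gamma e_\gamma\gamma=M_1(p^+-p^-).
\]
The optimal value is $0$, and the matrix has bounded size and entries. Apply Lemma \ref{Link} to it, with a single brick and with the rows of $A''_i$ as the linking rows. We obtain a bounded $M_2$, depending only on $k$, and vectors $\mu_i$ with $M_2\mu_i$ integral, such that
\[
\xi^ic^i+\mu_i(b''_i-A''_ic^i)\ \le\ \omega_i(A'_ic^i\bmod M_1)
\]
for all integer $c^i\ge0$ with $A''_ic^i\equiv b''_i\pmod{M_2}$. Sum over $i$, use \eqref{Omega}, and divide by $M_1$. This shows that $(\lambda,\mu_0/M_1,\dots,\mu_n/M_1)$ is an $M_1M_2$-certificate.

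\medskip\noindent
{\em The two-stage case.}
We write $x$ as a sum of objectives, for each of which a bounded number of bricks proves the optimality of $c^*$.

Let $T$ bound $\|g\|_\infty$ for the Graver elements of all two-stage matrices of order $k$. Let $\eta$ be an integer vector on brick $0$ with $\|\eta\|_\infty\le T$. For $i\ge1$, let $F_i(\eta)$ be the set of integer $g$ with $\|g\|_\infty\le T$ such that $c^{*i}+g\ge0$ and $(c^{*0}+\eta,c^{*i}+g)$ satisfies the equations local to $i$. Let $F_0(\eta):=\{\eta\}$ if $c^{*0}+\eta$ is nonnegative and satisfies the equations local to $0$, and $F_0(\eta):=\emptyset$ otherwise. Let $Y$ be the set of $\eta$ for which all $F_i(\eta)$ are nonempty. Choose $I\subseteq\{1,\dots,n\}$ of bounded size so that each $\eta\notin Y$ has $F_i(\eta)=\emptyset$ for some $i\in I\cup\{0\}$.

Let the rows of $B$ be all integer vectors $g$ on brick $i$ with $\|g\|_\infty\le2T$. Apply (F1) and (F2) to $(x^i,Bx^i)$, which lies in the kernel of $(B,-\mathrm{Id})$. This writes $x^i$ as a sum of bounded integer {\em pieces} $\xi$ such that $x^ig\ge0$ implies $\xi g\ge0$ for every row $g$ of $B$. In particular, a maximizer of $x^i$ over $F_i(\eta)$ maximizes every piece of $x^i$.

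Define the {\em profile} of a piece $\xi$ of $x^i$ to be the vector $(\max\{\xi g:g\in F_i(\eta)\})_{\eta\in Y}$. The sum of all profiles has $\eta$-entry $\sum_{i=0}^n\max\{x^ig:g\in F_i(\eta)\}$, which is nonpositive since $c^*$ is optimal. Form the matrix whose columns are the profiles, one for each piece, and the unit vectors. Its kernel contains the all-ones vector extended by nonnegative slacks. By (F1) and (F2), the pieces can therefore be partitioned into groups $J$ of bounded size, each with nonpositive profile sum. Let $x_J\in\Z^N$ be the sum of the pieces in $J$, each in its own brick, so that $x=\sum_Jx_J$.

For each $J$ build a two-stage program of order $k$ from the following parts, each with its local equations:
\begin{itemize}
\item brick $0$, with objective $x_J^0$;
\item a copy of each brick in $I$, with objective zero;
\item for each piece in $J$ from a brick $i\ge1$, a further copy of brick $i$, with that piece as objective.
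\end{itemize}
The copy of $c^*$ is optimal in this program. Indeed, a feasible Graver step has global part $\eta\in Y$, and it gains at most the $\eta$-entry of the profile sum of $J$. The program has bounded size, so it has an $M$-certificate with $M$ depending only on $k$. Adding up the multipliers of the copies of each row gives a vector $\mu_J$, with $M\mu_J$ integral, such that $x_Jc+\mu_J(b-Ac)\le x_Jc^*$ for all $c\in\Z_+^N$ with $Ac\equiv b\pmod M$. Then $\sum_J\mu_J$ is an $M$-certificate for $x$.
\end{proof}

\subsection*{Playing against a congruence}

Let $G$ be an abelian group of bounded order $q$, and let $\beta\in G$. Let $v=(v_1,\dots,v_n)$ be a tuple of functions $v_i:G\to\Z$. For $\rho\in G^n$ and a subgroup $\Gamma$ of $G$ put
\[
v(\rho):=\sum_iv_i(\rho_i),\qquad H_\Gamma(v):=\max\Big\{v(\rho):\ \sum_i\rho_i\in\beta+\Gamma\Big\},\qquad H:=H_{\{0\}}.
\]
The function $H$ is subadditive, satisfies $H\le H_\Gamma$, and can be evaluated by dynamic programming. Our aim is the following.

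\begin{proposition}\label{Group}
Let $Z\ne\emptyset$ be the solution set of a 4-block system with finite variable bounds, in which brick $i\ge1$ includes variables $v_i(\gamma)$ for $\gamma\in G$. Minimizing $wz+H(v)$ over $z\in Z$, where $w$ is a given integer vector and $v$ is the corresponding part of $z$, is FPT.
\end{proposition}

Any $q$ elements of $G$ have a nonempty subfamily with sum zero. Applying this to the differences $\rho_i-\rho_i^*$ gives an observation we use repeatedly.

\begin{itemize}
\item[$(*)$] If $\rho^*_i$ maximizes $v_i$ for all $i$ outside a set $I$, then $H_\Gamma(v)$ is attained by some $\rho$ that differs from $\rho^*$ at fewer than $q$ indices outside $I$.
\end{itemize}

We need three lemmas. The first says that $H_\Gamma$ has a 4-block description once we know, modulo $\Gamma$, where almost all the $v_i$ are largest. Put $K:=40q^3$.

\begin{lemma}\label{Upper}
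For each $\Gamma$ and $\sigma\in G^n$ there is a function $U_{\Gamma,\sigma}\ge H_\Gamma$ such that:
\begin{itemize}
\item[(a)] $U_{\Gamma,\sigma}(v)=H_\Gamma(v)$ if $\sigma_i+\Gamma$ contains a maximizer of $v_i$ for all but at most $2K$ indices $i$;
\item[(b)] the condition $y\ge U_{\Gamma,\sigma}(v)$ on integers $y,v$ is a projection of an explicit 4-block system, with $y$ global and $v_i$ in brick $i$, whose order depends only on $q$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $T:=2K+q$. Given $\rho$ and a coset $\kappa\in G/\Gamma$, let $n_\kappa$ count the $i$ with $\rho_i-\sigma_i\in\kappa$, and call $\kappa$ {\em frequent} if $n_\kappa\ge T$. Call $\rho$ {\em admissible} if the image of $\sum_i\rho_i-\beta$ in $G/\Gamma$ lies in the subgroup generated by the frequent cosets. Let $U_{\Gamma,\sigma}(v)$ be the maximum of $v(\rho)$ over admissible $\rho$. Clearly $U_{\Gamma,\sigma}\ge H_\Gamma$.

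(a) Let $\rho$ be admissible, and write that image as $\sum m_\kappa\kappa$ over the frequent cosets, with $0\le m_\kappa<q$. Among the indices counted by $n_\kappa$ choose $m_\kappa$ for which $\sigma_i+\Gamma$ contains a maximizer of $v_i$, and replace $\rho_i$ by that maximizer. Now $\sum_i\rho_i\in\beta+\Gamma$, and $v(\rho)$ has not decreased.

(b) Admissibility depends only on the pattern $a_\kappa:=\min\{n_\kappa,T\}$, and there are at most $(T+1)^q$ patterns. For each admissible pattern that occurs, maximizing $v(\rho)$ over the $\rho$ with this pattern is a feasible transportation problem. By duality and total unimodularity, its value is at most $y$ if and only if there are integers $p_i,\pi_\kappa$ with
\[
p_i-\pi_\kappa\ge v_i(\gamma)\ \ (\gamma-\sigma_i\in\kappa),\qquad\pi_\kappa\ge0\ \ (a_\kappa=T),\qquad\sum_ip_i-\sum_\kappa a_\kappa\pi_\kappa\le y.
\]
Take one such system for each of these patterns, with $p_i$ in brick $i$ and $\pi_\kappa$ global.
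\end{proof}

The second lemma corrects a small difference between $H_\Gamma$ and $H$.

\begin{lemma}\label{Split}
There is a bounded $L$ with the following property. Suppose that $n\ge q$, that $\rho_i^*$ maximizes $v_i$ for all $i$, and that $H_\Gamma(v)-H(v)\le E$. Then there are functions $u_i:G\to\{-LE,\dots,0\}$ with $u_i(\rho^*_i)=0$ such that $\rho_i^*$ maximizes $v_i-u_i$ for all $i$ and
\[
H(v)=H(u)+H_\Gamma(v-u).
\]
\end{lemma}

\begin{proof}
By subtracting constants from the $v_i$, and translating their arguments and $\beta$, we may assume that $\rho^*=0$ and $v_i(0)=0$. For each $\gamma$ let $I_\gamma$ consist of $q$ indices with largest $v_i(\gamma)$, and let $I:=\bigcup_\gamma I_\gamma$. Consider the tuples $u$ satisfying
\[
u\le0,\qquad u_i(0)=0\ \ \mbox{for all }i,\qquad u_i(\gamma)\ge u_{i'}(\gamma)\ \ \mbox{for }i\in I_\gamma,\ i'\notin I.
\]
They include $v$. For each of them, both $H(u)$ and $H_\Gamma(u)$ have maximizers supported in $I$. Indeed, by $(*)$ there is a maximizer with fewer than $q$ nonzero entries, and an entry $\gamma\ne0$ outside $I$ can be moved without loss to an unused index of $I_\gamma$.

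Fix such a maximizer $\rho'$ for $H(v)$. Add the inequalities $u(\rho')\ge u(\rho)$ for all $\rho$ supported in $I$ with sum $\beta$, and do the same for $H_\Gamma$. We obtain a cone $Q\ni v$ on which $H$ and $H_\Gamma$ are linear. If the variables $u_i(\gamma)$ with $i\in I$ are made global, the system defining $Q$ is two-stage of bounded order. Introduce slacks and apply (F1) and (F2). This writes $v$ as a sum of integer points of $Q$ with entries in $[-L,0]$, where $L$ is bounded.

The values of $H_\Gamma-H$ on the summands are nonnegative integers with sum at most $E$. Let $u$ be the sum of the at most $E$ summands on which the value is positive. Then $u,v-u\in Q$ and $H_\Gamma(v-u)=H(v-u)=H(v)-H(u)$.
\end{proof}

The third lemma interpolates between two solutions. Part (a) is a standard rounding argument.

\begin{lemma}\label{Mix}
Let $s,s^*$ be solutions of a 4-block system written with equations and variable bounds, and let $\Phi$ be linear. There are bounded $M_0,R,a$, depending only on the order of the system, with $1\le R\le R_1:=(n+2)^a$, such that:
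\begin{itemize}
\item[(a)] for each $\alpha\in[0,1]$ there is a solution $s^\circ$ with $\Phi(s^\circ)\le\max\{\Phi(s),\Phi(s^*)\}$ and $\|s^\circ-(1-\alpha)s-\alpha s^*\|_\infty\le R_1$;
\item[(b)] if $\alpha=\frac12$ and the global parts of $s,s^*$ agree modulo $M_0$, then the same holds with $R$ in place of $R_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $z:=s^*-s$ as a conformal sum $\sum_jg_j$ of Graver elements. The polytope of vectors $\epsilon$ with $0\le\epsilon_j\le1$ and $\sum_j\epsilon_jg_j=\alpha z$ is nonempty. At a vertex, the number of fractional entries is at most the number of variables of the system. Round each in a direction that does not increase $\Phi$, and put $s^\circ:=s+\sum_j\epsilon_jg_j$. This is a solution by conformality, and (F2) bounds the error.

(b) Deleting the global columns leaves an $n$-fold matrix $\bar A$, and the nonglobal part $\bar z$ of $z$ satisfies $\bar A\bar z\equiv0\pmod{M_0}$. Split $\bar z=z'+z''$ by (F3), and let $\delta$ be $z'-z''$ extended by zeros. Then $\delta$ lies in the kernel, $\delta\equiv z\pmod2$, and $|\delta_j|\le|z_j|$ for all $j$.

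Write $z'-z''$ as a conformal sum of elements of $\G(\bar A)$. Changing the signs of some summands preserves these three properties. By the Beck--Fiala theorem \cite{BF}, vectors of $\ell_1$-norm at most $R$ can be signed so that their sum has $\ell_\infty$-norm at most $2R$. By (F2) we may thus assume $\|\delta\|_\infty\le2R$ with $R$ bounded. Both points $\frac12(s+s^*\pm\delta)$ are solutions, and we take the one with smaller $\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Group}]
If $n<2q^2$, then $H$ is a maximum of a bounded number of linear forms and (F5) applies. So assume $n\ge2q^2$. For the analysis fix an optimal $z^*$, with part $v^*$ and value $\OPT$, and fix a maximizer $\rho_i^*$ of each $v_i^*$. The algorithm will learn almost all of $\rho^*$ modulo smaller and smaller subgroups.

\medskip\noindent
{\em Step 1: a chain of subgroups.}
We define $\{0\}=\Gamma_0\subset\Gamma_1\subset\dots\subset\Gamma_\ell=G$. Given $\Gamma_j\ne G$, let the {\em $j$-gap} of the index $i$ be
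\[
\min\{v_i^*(\rho_i^*)-v_i^*(\rho_i^*+\gamma):\ \gamma\notin\Gamma_j\},
\]
and let $\tau_j$ be the $2q^2$-th smallest $j$-gap. Among the indices with $j$-gap at most $\tau_j$, some $2q$ attain the minimum at the same element $\gamma_j$. Let $\Gamma_{j+1}$ be generated by $\Gamma_j$ and $\gamma_j$. Then $\ell\le q$ and $\tau_0\le\dots\le\tau_{\ell-1}$.

By $(*)$, some maximizer for $H_{\Gamma_{j+1}}(v^*)$ agrees with $\rho^*$ at $q$ of these $2q$ indices. Adding $\gamma_j$ at fewer than $q$ of them moves its sum into $\beta+\Gamma_j$. So $H_{\Gamma_{j+1}}(v^*)\le H_{\Gamma_j}(v^*)+q\tau_j$, and therefore
\begin{equation}\label{Chain}
H_{\Gamma_{j+1}}(v^*)\ \le\ H(v^*)+q^2\tau_j .
\end{equation}
The algorithm tries all chains of subgroups, and we follow the branch with the correct one.

Call $\sigma\in G^n$ a {\em $j$-guide} if $\sigma_i-\rho_i^*\in\Gamma_j$ for all but at most $K$ indices. Every $\sigma$ is an $\ell$-guide.

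\medskip\noindent
{\em Step 2: an auxiliary program.}
Given $j<\ell$ and $\sigma$, consider the following system in $z$, global variables $\tau,y$, and variables $t_i(\kappa)\ge0$ for $\kappa\in G/\Gamma_j$:
\begin{equation}\label{Aux}
\begin{gathered}
z\in Z,\qquad0\le\tau\le\tau_{\max},\qquad\sum_\kappa t_i(\kappa)=\tau\ \ \mbox{for all }i,\\
y\ge U_{\Gamma_{j+1},\sigma}(v'),\quad\mbox{where}\quad v_i'(\gamma):=v_i(\gamma)+\tau-t_i(\gamma+\Gamma_j).
\end{gathered}
\end{equation}
Here $\tau_{\max}$ is an upper bound on all gaps, read off from the bounds of $Z$. By Lemma \ref{Upper} this is a 4-block system, of order independent of $j$ and $\sigma$. We write it with equations, include all auxiliary variables in its solutions, and take $M_0,R,R_1$ from Lemma \ref{Mix} for this order.

Put $W_i:=\tau-\max_\kappa t_i(\kappa)\ge0$. Since $v_i'\ge v_i+W_i$, every solution satisfies
\[
wz+y\ \ge\ wz+H(v')\ \ge\ \OPT+\sum_iW_i .
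\]
In particular $\Phi:=wz+y-4q^2\tau$ has a finite minimum. Call a solution {\em good} if $\Phi\le\OPT$. Every good solution satisfies
\begin{equation}\label{Waste}
\sum_iW_i\ \le\ 4q^2\tau .
\end{equation}

If $\sigma$ is a $(j+1)$-guide, there is a good solution $s^*$ with $z=z^*$, $\tau=\tau_j$, and $t_i(\rho_i^*+\Gamma_j)=\tau_j$ for all $i$. To see this, note that $v_i'$ then equals $v_i^*$ on $\rho_i^*+\Gamma_j$ and $v_i^*+\tau_j$ elsewhere. So $\rho_i^*$ maximizes $v_i'$ except at the fewer than $2q^2$ indices with $j$-gap below $\tau_j$. As $K+2q^2\le2K$, Lemma \ref{Upper}(a) applies. Together with $(*)$ and \eqref{Chain} it gives
\[
U_{\Gamma_{j+1},\sigma}(v')=H_{\Gamma_{j+1}}(v')\le H_{\Gamma_{j+1}}(v^*)+(2q^2+q)\tau_j\le H(v^*)+4q^2\tau_j ,
\]
and we take $y$ to be the left side.

\medskip\noindent
{\em Step 3: refining a guide.}
Suppose $\sigma$ is a $(j+1)$-guide and $\tau_j\ge4qR$. We compute a short list containing a $j$-guide. Using (F5), minimize $\Phi$ over \eqref{Aux} under each of the following extra conditions in turn:
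\begin{itemize}
\item[(i)] $\tau\ge4qR_1$;
\item[(ii)] $2\theta\le\tau\le4\theta$, and the global variables have prescribed residues modulo $M_0$. Here $\theta$ runs over the numbers $2^e\cdot2qR\le2qR_1$ with $e\in\Z_+$, and all residues are tried.
\end{itemize}
From each optimal solution found, form $\sigma'$ by choosing $\sigma_i'$ in a coset $\kappa$ with $t_i(\kappa)$ largest. The length of the list is at most a bounded multiple of $\log(n+2)$.

Since $\tau_j\ge4qR$, the solution $s^*$ satisfies one of the conditions. Let $s$ be the solution found under that condition, and let $\tau$ and $\sigma'$ refer to $s$. Then $s$ is good. In case (i) put $\alpha:=\tau/(\tau+\tau_j)$ and $\theta:=\tau\tau_j/(\tau+\tau_j)\ge2qR_1$. In case (ii) put $\alpha:=\frac12$. In both cases
\[
(1-\alpha)\tau\in[\theta,2\theta]\qquad\mbox{and}\qquad\alpha\tau_j\in[\theta,2\theta],
\]
and Lemma \ref{Mix} gives a good solution $s^\circ$ within $\ell_\infty$-distance $\theta/(2q)$ of $(1-\alpha)s+\alpha s^*$. Its $\tau$-coordinate is at most $5\theta$.

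Suppose that $\sigma_i'+\Gamma_j\ne\rho_i^*+\Gamma_j$. In $s$ the value of $t_i$ on the first coset is at least $\tau/q$, and in $s^*$ its value on the second is $\tau_j$. So in $s^\circ$ both values are at least $\theta/q-\theta/(2q)$, and hence $W_i\ge\theta/(2q)$. By \eqref{Waste} for $s^\circ$, the number of such $i$ is at most
\[
\frac{4q^2\cdot5\theta}{\theta/(2q)}=40q^3=K .
\]
Thus $\sigma'$ is a $j$-guide.

\medskip\noindent
{\em Step 4: finishing.}
Let $j$ be the least index with $\tau_j\ge4qR$, or $j=\ell$ if there is none. The algorithm tries every value of $j$. Start from any $\ell$-guide and apply Step 3 to all members of the current list, $\ell-j$ times. The final list contains a $j$-guide $\sigma$. Its length is at most a bounded multiple of $\log^q(n+2)$, and hence of $n$. By \eqref{Chain} and the choice of $j$,
\[
H_{\Gamma_j}(v^*)-H(v^*)\ \le\ E:=4q^3R .
\]
Let $u^*$ be given by Lemma \ref{Split} for $v^*$ and $\Gamma_j$. By Lemma \ref{Upper}(a),
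\begin{equation}\label{Exact}
H(v^*)=H(u^*)+U_{\Gamma_j,\sigma}(v^*-u^*).
\end{equation}

Let $\Lambda$ be the set of functions $G\to\{-LE,\dots,0\}$ with maximum $0$. It has bounded size and is a commutative semigroup under
\[
(a*a')(\gamma):=\max_{\gamma'}\{a(\gamma')+a'(\gamma-\gamma')\}.
\]
For $u\in\Lambda^n$ we have $H(u)=(u_1*\dots*u_n)(\beta)$. With $p:=|\Lambda|!$, every $a\in\Lambda$ satisfies $a^{m+p}=a^m$ for all $m\ge p$. Define the {\em type} of $u$ by recording, for each $a$, the number of $i$ with $u_i=a$ if it is less than $p$, and otherwise that it is at least $p$, together with its residue modulo $p$. There is a bounded number of types, and $H$ is constant on each.

For each type and each member $\sigma$ of the list, solve
\[
\min\{wz+y:\ z\in Z,\ u\in\Lambda^n\mbox{ has the given type},\ y\ge U_{\Gamma_j,\sigma}(v-u)\}.
\]
This is a 4-block program: encode $u_i$ by $|\Lambda|$ binary variables in brick $i$, and the type by linking rows. For the type of $u^*$ and a $j$-guide $\sigma$, subadditivity and \eqref{Exact} show that an optimal solution satisfies
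\[
wz+H(v)\ \le\ wz+H(u)+y\ \le\ wz^*+H(u^*)+U_{\Gamma_j,\sigma}(v^*-u^*)\ =\ \OPT .
\]
The algorithm ignores infeasible programs, evaluates $wz+H(v)$ at every $z$ found, and returns the best.
\end{proof}

\subsection*{The complexity table}

\begin{proof}[Proof of Theorem \ref{Main}]
We consider $\min_X\max_C$ and treat the columns in turn. It suffices to give algorithms for 4-block $X$ and to prove hardness for a box $X$.

For the first two columns, shift $C$ by its lower bound $l$ and add slacks for its upper bounds, fixing the corresponding new coordinates of $x$ at zero. We may then assume that $C=\{c\in\Z_+^N:Ac=b\}$ and that we minimize $lx+\max_Ccx$. Take $M$ from Theorem \ref{Dual} and put
\[
C_M:=\{c\in\{0,\dots,M-1\}^N:\ Ac\equiv b\!\!\pmod M\}.
\]
We claim that
\begin{equation}\label{Formula}
M\max_{c\in C}cx=\min\Big\{\mu b+\max_{c\in C_M}\xi c:\ \mu\mbox{ integral},\ \xi=Mx-\mu A\le0\Big\}.
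\end{equation}
If $\xi\le0$ and $c\in C$, then $Mxc=\mu b+\xi c\le\mu b+\xi(c\bmod M)$, which gives one inequality. For the other, let $\mu$ be $M$ times a certificate. Applying \eqref{Cert} to $c^*$ plus $M$ times a unit vector shows that $\xi\le0$. Applying it to $c\in C_M$ shows that $\mu b+\xi c\le Mxc^*$. This proves \eqref{Formula}.

Place the multiplier of each row local to $i$ in brick $i$, and the multipliers of the linking rows in brick $0$. Then
\begin{equation}\label{Base}
x\in X,\qquad\xi=Mx-\mu A\le0
\end{equation}
is a 4-block system: the equations for $\xi^0$ are linking, and those for $\xi^i$ with $i\ge1$ are local to $i$. It remains to minimize $Mlx+\mu b+\max_{C_M}\xi c$ over \eqref{Base}.

\medskip\noindent
{\em Column 1: $C$ is two-stage.}
Let $\eta$ run over the global parts of the points of $C_M$. There is a bounded number of them. For $i\ge1$ let $C_i(\eta)$ be the set of vectors $c^i$ with entries in $\{0,\dots,M-1\}$ that satisfy, together with $\eta$, the congruences local to $i$. All these sets are found by enumeration, and the points of $C_M$ with global part $\eta$ form the product $\{\eta\}\times\prod_iC_i(\eta)$. Add to \eqref{Base} the constraints
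\[
y\ge\xi^0\eta+\sum_{i=1}^ny_{i,\eta},\qquad y_{i,\eta}\ge\xi^ic^i\ \ \mbox{for }c^i\in C_i(\eta),
\]
with $y$ global and $y_{i,\eta}$ in brick $i$. Minimizing $Mlx+\mu b+y$ is a 4-block program, and (F5) applies.

\medskip\noindent
{\em Column 2: $C$ is $n$-fold.}
Let $A'c=b'$ be the $r$ linking equations, let $G:=(\Z/M\Z)^r$, and let $\beta$ be the class of $b'$. For $i=0,\dots,n$ add to \eqref{Base} variables $v_i(\gamma)$, putting $v_0$ in a new brick. Add the constraint
\[
v_i(A_i'c^i\bmod M)\ \ge\ \xi^ic^i
\]
for each $c^i$ with entries in $\{0,\dots,M-1\}$ that satisfies the congruences local to $i$. These constraints imply $H(v)\ge\max_{C_M}\xi c$. Equality holds if each constrained $v_i(\gamma)$ is as small as possible and the others are sufficiently negative. So our problem is to minimize $Mlx+\mu b+H(v)$ over a 4-block system.

The minimum is finite. Expressing $H$ by one inequality for each $\rho$ gives an integer program in which the number of variables and the encoding length of each constraint are at most $f(k)$ times a polynomial in the input length. By \cite[Section 17.1]{Sch}, it has an optimal solution whose length obeys a computable bound of the same form. We may therefore impose finite variable bounds and apply Proposition \ref{Group}.

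\medskip\noindent
{\em Column 3: $C$ is 4-block.}
As in the reduction of \cite{Onn14}, the second player will choose which inequality to test. We use linking rows in place of large entries, and reduce from the W[1]-hard problem of finding an $h$-clique in a simple graph on $\{1,\dots,m\}$ \cite{DF}.

Take binary variables $x_{a,v}$ for $1\le a\le h$ and vertices $v$, and $x_{a,b,u,v}$ for $1\le a<b\le h$ and ordered pairs $(u,v)$ of adjacent vertices. There is an $h$-clique if and only if the following $O(h^2)$ equations have a solution:
\begin{gather*}
\sum_vx_{a,v}=1,\qquad\sum_{u,v}x_{a,b,u,v}=1,\\
\sum_{u,v}u\,x_{a,b,u,v}=\sum_vv\,x_{a,v},\qquad\sum_{u,v}v\,x_{a,b,u,v}=\sum_vv\,x_{b,v}.
\end{gather*}
Rename the variables $x_1,\dots,x_n$, where $n\ge m$. Replace each equation by two inequalities, and rewrite the terms with negative coefficients using $1-x_i$. We obtain $d=O(h^2)$ inequalities
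\begin{equation}\label{Knap}
\sum_{i=1}^n\big(p_{ij}x_i+p'_{ij}(1-x_i)\big)\le t_j,\qquad j=1,\dots,d,
\end{equation}
with integers $0\le p_{ij},p'_{ij}\le n$.

Let $C$ have global variables $e_j\in\{0,1\}$ and $y_j$, and variables $e_{ij},f_{ij},f'_{ij},c_i$ in brick $i$, subject to
\begin{gather*}
\sum_je_j=1,\qquad e_{ij}=e_j,\qquad y_j=\sum_ie_{ij},\qquad c_i=\sum_j(f_{ij}-f'_{ij}),\\
f_{ij}\le y_j,\qquad f'_{ij}\le y_j,\qquad0\le f_{ij}\le p_{ij},\qquad0\le f'_{ij}\le p'_{ij}.
\end{gather*}
With slacks added, this is a 4-block set of order $O(d)$, all of whose variables lie in $[-n,n]$. Its matrix even has identical blocks and entries in $\{0,\pm1\}$.

Let $X$ be the box in which the coordinate paired with $c_i$ is $x_i\in\{0,1\}$, the one paired with $f'_{ij}$ is $1$, the one paired with $e_j$ is $-t_j$, and all others are $0$. The payoff is
\[
\sum_{i,j}\big(f_{ij}x_i+f'_{ij}(1-x_i)\big)-\sum_jt_je_j .
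\]
If $e_j=1$, then $y_j=n$ and all other $y_{j'}$ vanish. The largest payoff is then the left side of the $j$-th inequality in \eqref{Knap}, minus $t_j$. Hence $\min_X\max_Ccx\le0$ if and only if the graph has an $h$-clique.
\end{proof}

\section{Applications}

We return to the models of \cite{Onn14}. Whenever one player needs slack variables, the matching coordinates of the other are fixed at zero.

In the multicommodity flow problem, $x^h_{i,j}$ units of commodity $h\le l$ are sent from supplier $i\le m$ to consumer $j\le n$. The feasible set is
\[
X=\Big\{x\in\Z_+^{l\times m\times n}:\ \sum_jx^h_{i,j}=s_i^h,\ \ \sum_ix^h_{i,j}=d_j^h,\ \ \sum_hx^h_{i,j}\le u_{i,j}\Big\}.
\]
Flows are nonnegative, so an adversary with a box simply takes its upper corner. Suppose instead that the adversary adds integer surcharges $0\le\delta^h_{i,j}\le e^h_{i,j}$ to nominal costs. The surcharges have a budget for each commodity, each supplier, each consumer and each channel $(i,j)$, and an overall budget. Let $C$ be the resulting set of costs. Then $\min_X\max_C$ is a robust flow problem, and $\max_C\min_X$ is a cost interdiction problem.

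\begin{corollary}\label{Flows}
The robust flow problem and the cost interdiction problem are FPT with parameter $l+m$. So is deciding whether the game has a pure saddle point.
\end{corollary}

\begin{proof}
Use one brick for each consumer. The supply equations and the commodity, supplier and overall budgets are linking rows. Every other constraint involves a single consumer. So $X$ and $C$ are $n$-fold of order $O(lm)$, and Theorem \ref{Main} applies to both orders of play. A pure saddle point exists exactly when the two values agree.
\end{proof}

Next let $X$ be the set of nonnegative integer $l\times m\times n$ tables with prescribed line-sums in all three directions. Suppose the cost table is also known only through its line-sums, so that $C$ is a second set of the same kind.

\begin{corollary}\label{Tables}
For two sets of $l\times m\times n$ tables with prescribed line-sums, both $\min_X\max_C$ and $\max_C\min_X$ are FPT with parameter $l+m$.
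\end{corollary}

\begin{proof}
Take the $n$ layers as bricks. The $lm$ sums across the layers are linking rows and the other sums are local. Both sets are thus $n$-fold, and Theorem \ref{Main} applies.
\end{proof}

Finally, inverse optimization asks for a cost under which an observed point $\hat x\in X$ is optimal, or as nearly optimal as possible. Hemmecke, Onn and Weismantel \cite{HOW} solved an inverse problem for $n$-fold programs with real weights. We can require integer costs that satisfy side constraints.

\begin{corollary}\label{Inverse}
Let $X$ be $n$-fold or two-stage, let $C$ be 4-block, and let $\hat x\in X$. Finding $c\in C$ that minimizes $c\hat x-\min_{x\in X}cx$ is FPT.
\end{corollary}

\begin{proof}
The objective equals $\max\{cy:y\in\hat x-X\}$, and $\hat x-X$ has the form \eqref{Set} with the same matrix as $X$. Apply Theorem \ref{Main} with $C$ moving first.
\end{proof}

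By \cite{DO}, every set \eqref{Set} is, after a translation, a coordinate projection of a set of $3\times m\times n$ tables with prescribed line-sums, and this representation can be found in polynomial time. Onn \cite{Onn14} used $m$ to parametrize his two polynomial variants. Give the extra coordinates cost zero. The first row of Theorem \ref{Main} then shows that his NP-hard variant $\max_C\min_X$ with a box $C$ is FPT in the same parameter.

\end{document}
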